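# Minimax Optimality of Two-stage Least Squares with Heterogeneous Clusters

Claude

*Autonomous unpublished manuscript*

**Abstract.** With clustered data, an instrumental variable (IV) is often valid only given covariates and cluster membership. If the covariates act differently in different clusters, two-stage least squares (2SLS) with fixed effects need not estimate a nonnegatively weighted average of local average treatment effects (LATEs). This paper determines how accurately any procedure can estimate such an average. We allow arbitrary symmetric convex models for the IV propensity score and for the treatment and outcome means. Conditional on the covariates, the minimax risk is the value of an explicit convex program, and it is attained by 2SLS with a linearly transformed IV. Both statements hold up to a constant when cluster sizes are bounded. For linear, kernel and Hölder models, they hold up to one logarithm at every cluster size. Some loss of this kind is unavoidable in general. With $G$ clusters of size $n$ and cluster-specific slopes on $p\ge n-1$ covariates, the minimax rate is $G^{-2/(p+6-n)}$. For Hölder models with $p\geq2$, we find the exact rate for arbitrary cluster sizes, and the cluster size that root-$N$ estimation requires.

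## 1 Introduction

Two IV regressions dominate applied work with clustered data. The *canonical* 2SLS pools all units, and 2SLS *with fixed effects* (2SFE) first removes cluster means. Zhao, Ding and Li (2026) compared them under the LATE framework of Imbens and Angrist (1994). They showed that both are valid when clusters are homogeneous, and that in general only 2SFE estimates a weighted average of LATEs when clusters are heterogeneous. Their IV is independent of the covariates.

Observational IVs are usually credible only given covariates. A causal reading of 2SLS then requires the IV propensity score to be linear in the included controls (Blandhol et al., 2022). For 2SFE with covariates, this means that clusters may differ in their intercepts and in nothing else. Small clusters leave no room to interact the covariates with cluster indicators, or to fit a flexible model in each cluster. Ben-Michael, Feller and Keele (2026) describe the same obstacle for weighting estimators. Behind the comparison of two regressions therefore lies a more basic question. Given a description of how clusters may differ, what can be learned about the LATEs, and is some form of 2SLS the best way to learn it?

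We make three contributions. First, we answer this question for every symmetric convex model of heterogeneity.

1. Replacing the IV vector $Z$ by $W^\top(2Z-1)$, for a matrix $W$ with nonnegative diagonal, gives a 2SLS estimator of a nonnegatively weighted average of LATEs. Minimizing its error bound over $W$ is a convex program, whose value we call $\rho$.
2. No estimator of any kind improves on $\rho$ by more than a factor of order $\Gamma$. The factor $\Gamma$ never exceeds the largest cluster size. It is $O(\log N)$ for the usual linear and smoothness models, where $N$ is the number of units.
3. There are models in which a nonlinear procedure does improve on $\rho$, by a factor of order $(\Gamma/\log\Gamma)^{1/2}$.

The canonical 2SLS and 2SFE are the exact solutions of the program in the two simplest models.

Second, we solve the program for kernel models. The residual from a within-cluster ridge regression of the IV is then optimal. This gives the minimax rate under cluster-specific slopes, including clusters that have fewer units than coefficients.

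Third, we find the exact rate when the cluster-specific functions of $p\ge2$ covariates have Hölder smoothness $\alpha$ and $\beta$. Root-$N$ estimation is possible if and only if a nonvanishing share of the units lies in clusters of size at least of order $N^{p/\{2(\alpha+\beta)\}}$. With bounded clusters and $\alpha,\beta\ge1$, the rate is $G^{-2/(p+4)}$ however smooth the functions are.

The closest general theory is that of Donoho (1994), which Armstrong and Kolesár (2021) apply to treatment effects. It covers arbitrary convex outcome models, but it conditions on the assignments and so cannot use a model for the propensity score. Theory that uses both models was developed for Hölder classes in a single population (Robins et al., 2008, 2009). To our knowledge, no earlier result characterizes the risk for a general pair of convex models, even without clusters or noncompliance.

Our first contribution parallels two facts about Gaussian sequences. Quadratic estimators of quadratic functionals work well over quadratically convex sets (Donoho and Nussbaum, 1990), and they can fail over other sets (Cai and Low, 2005). Juditsky and Nemirovski (2018) derive Gaussian priors from convex duality to prove near-optimality of linear signal recovery. Mikusheva, Sølvsten and Jing (2025) optimize over linearly transformed regressors used as IVs in clustered linear models. Section 4.2 uses devices of Dobriban et al. (2026) and Aronow and Lopatto (2026), which we identify there.

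**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $1_n$ for the vector of $n$ ones. The letters $c,C$ denote positive constants that may change from line to line. For positive sequences, $A\asymp B$ means that $A/B$ and $B/A$ are bounded, and $A\asymp_{\mathbb P}B$ means that they are bounded in probability.

## 2 A class of 2SLS specifications for clustered data

### 2.1 Clustered data with a conditionally valid IV

There are $G$ clusters of sizes $n_1,\dots,n_G$. Let $N=\sum_gn_g$ and $\bar n=\max_gn_g$. Unit $i$ has covariates $X_i$, a binary IV $Z_i$, binary potential treatments $D_i(0),D_i(1)$, and potential outcomes $Y_i(0),Y_i(1)$. Outcomes are indexed by the treatment alone, which imposes the exclusion restriction. We observe $X_i$, $Z_i$, $D_i=D_i(Z_i)$ and $Y_i=Y_i(D_i)$. Put
$$\tilde Z_i=2Z_i-1,\qquad \tilde D_i=D_i-1/2 .$$
A symbol without a subscript is the vector over all units, and the subscript $[g]$ selects cluster $g$.

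As in a fixed effects analysis, all probabilities are conditional on the covariates and on any cluster-level shocks. Cluster-specific parameters may therefore depend on the realized covariates in any way.

### 2.2 2SLS with a transformed IV

**Definition 1.** A block diagonal matrix $W=\operatorname{diag}(W_1,\dots,W_G)$ with $W_g\in\mathbb R^{n_g\times n_g}$ is *feasible* if $W_{ii}\ge0$ for all $i$ and $\operatorname{tr}W=1$. It may depend on the covariates. Let
$$Q_Y=\tilde Z^\top WY,\qquad Q_D=\tilde Z^\top W\tilde D .$$
The estimator $\hat\tau_W$ is $Q_Y/Q_D$ truncated to $[-2,2]$, with $\hat\tau_W=0$ if $Q_D=0$.

Before truncation, $\hat\tau_W$ is the coefficient from the 2SLS regression of $Y$ on $\tilde D$ with the IV $W^\top\tilde Z$.

### 2.3 Assumptions under the LATE framework

Let $e_i=\mathbb P(Z_i=1)$ and $\pi_i=\mathbb P\{D_i(1)>D_i(0)\}$. Fix $\eta\in(0,1/5]$.

**Assumption 1 (Conditional independence).** The vectors $(Z_i,D_i(0),D_i(1),Y_i(0),Y_i(1))$ are independent across units. Their distributions may all differ.

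**Assumption 2 (IV assumptions).** For every $i$:

1. $Z_i$ is independent of $(D_i(0),D_i(1),Y_i(0),Y_i(1))$;
2. $D_i(1)\ge D_i(0)$;
3. $\sigma_i:=2e_i(1-e_i)\pi_i\ge\eta$;
4. $|Y_i(0)|\le1$ and $|Y_i(1)|\le1$.

The LATE at the covariates and cluster of unit $i$ is $\tau_i=\mathbb E\{Y_i(1)-Y_i(0)\mid D_i(1)>D_i(0)\}$. The argument of Imbens and Angrist (1994) gives
$$\operatorname{cov}(\tilde Z_i,D_i)=\sigma_i,\qquad \operatorname{cov}(\tilde Z_i,Y_i)=\sigma_i\tau_i .\tag{1}$$

**Assumption 3 (Convex heterogeneity).** For known compact convex sets $\mathcal E_g,\mathcal M_g\subset[-1,1]^{n_g}$ that are symmetric about zero,
$$\mathbb E\tilde Z_{[g]}\in\mathcal E_g,\qquad \mathbb E\tilde D_{[g]}\in\mathcal M_g,\qquad \mathbb EY_{[g]}\in\mathcal M_g\qquad(g=1,\dots,G).$$

These three means are the nuisance functions of partially linear IV regression (Chernozhukov et al., 2018). Typically $\mathcal E_g$ and $\mathcal M_g$ consist of the values that two function classes take at the covariates of cluster $g$. Restrictions that link clusters, such as common slopes or time effects, are covered by treating the whole sample as one cluster.

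Let $\mathcal P$ be the set of distributions that satisfy Assumptions 1–3. Every nonnegatively weighted average of LATEs lies in $\mathcal T=[\min_i\tau_i,\max_i\tau_i]$. Define the minimax risk
$$\mathcal R=\inf_{\hat\tau}\sup_{\mathcal P}\big\{\mathbb E\operatorname{dist}(\hat\tau,\mathcal T)^2\big\}^{1/2},$$
where the infimum is over all estimators. A lower bound on $\mathcal R$ applies to every choice of nonnegative weights, including weights that depend on the data.

## 3 Theory under convex heterogeneity

### 3.1 Validity of the transformed 2SLS

For a block diagonal matrix $W$, define
$$B_g(W)=\max_{u\in\mathcal E_g,\,v\in\mathcal M_g}u^\top W_gv,\qquad S_g(W)=\|W_g\|_F+\max_{v\in\mathcal M_g}\|W_gv\|+\max_{u\in\mathcal E_g}\|W_g^\top u\| .$$
These control the bias and the standard deviation contributed by cluster $g$. Let
$$J(W)=\Big\{\sum_gS_g(W)^2\Big\}^{1/2}+\sum_gB_g(W),\qquad \rho=\min_{W\text{ feasible}}J(W).\tag{2}$$
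The function $J$ is a norm, so (2) is a convex program and the minimum is attained. Solving it does not require the IVs, treatments or outcomes.

**Theorem 1.** Under Assumptions 1–3, let $W$ be feasible, and let
$$\tau_W=\frac{\sum_iW_{ii}\sigma_i\tau_i}{\sum_iW_{ii}\sigma_i}\in\mathcal T .$$
Then $\{\mathbb E(\hat\tau_W-\tau_W)^2\}^{1/2}\le14J(W)/\eta$. The interval
$$\{t\in[-2,2]:|Q_Y-tQ_D|\le27J(W)\}$$
covers $\tau_W$ with probability at least $0.95$, and its expected length is at most $62J(W)/\eta$.

The interval is of Anderson–Rubin type, and its coverage does not depend on $\eta$. We have not optimized the numerical constants.

### 3.2 Optimality among all estimators

For a compact symmetric convex set $\mathcal K$, let $\|x\|_{\mathcal K}=\min\{t\ge0:x\in t\mathcal K\}$ on the span of $\mathcal K$. Let $T$ be the smallest number such that
$$\mathbb E\Big\|\sum_k\xi_kx_k\Big\|_{\mathcal K}\le T\Big(\sum_k\|x_k\|_{\mathcal K}^2\Big)^{1/2}$$
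for every $\mathcal K$ among the sets $\mathcal E_g,\mathcal M_g$ and every finite family $(x_k)$ in its span. Here the $\xi_k$ are independent standard normal variables, so $T$ is a Gaussian type 2 constant. Define
$$\Gamma=\min\{\bar n,\;T^2+\log(2N)\}.$$
Theorem 2 is our main result.

**Theorem 2.** There is an absolute constant $c>0$ such that, for all cluster sizes, all covariates and all sets in Assumption 3,
$$\frac{c\,\rho}{\Gamma}\le\mathcal R\le\frac{14\,\rho}{\eta}.$$
More precisely, there are two priors on $\mathcal P$ whose induced distributions of the data are within $1/4$ in total variation. Under the first, $\tau_i=0$ for all $i$. Under the second, $\tau_i\ge c\rho/\Gamma$ for all $i$. Any interval that meets $\mathcal T$ with probability at least $0.95$ throughout $\mathcal P$ has worst-case expected length at least $c\rho/\Gamma$.

With bounded clusters, Theorem 2 gives $\mathcal R\asymp\rho$ with no further condition on the sets. Along a sequence of designs, a uniformly consistent estimator then exists if and only if $\rho\to0$. Nonlinear first stages, propensity score weighting and machine learning cannot improve on the rate of the best transformed 2SLS.

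The proof rests on one observation. A treatment effect creates a diagonal covariance matrix between the IVs and the outcomes. Random nuisance means also create a covariance matrix between them. The dual of (2) says that an effect of size $\rho$ can be written as a nuisance covariance plus terms too small to detect. We move continuously from one explanation to the other, using a likelihood that satisfies the same differential equation as a Gaussian expectation. This controls the whole distribution of the data, and not only its second moments.

Proposition 1 bounds $\Gamma$ for common models and shows that it cannot be replaced by a constant.

**Proposition 1.**

1. Suppose each $\mathcal E_g$ and $\mathcal M_g$ is a linear image of a set $\{w:\|A_lw\|\le1,\ l=1,\dots,m\}$, for some matrices $A_l$. Then $T\le1+(2\log m)^{1/2}$.
2. Let $n\ge2$ be a power of two and let $n_g=n$. Let $\mathcal E_g=\mathcal M_g$ be the convex hull of the columns of an $n\times n$ Hadamard matrix and their negatives. Then, for every $G$, $\rho\ge1$ and $\mathcal R\le C\eta^{-1}(\log n/n)^{1/2}$.

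Part 1 gives $\Gamma=O(\log N)$ whenever $m$ is polynomial in $N$. This covers bounded linear models with any number of regressors or fixed effects, ellipsoids, and sums of such sets. It also covers Hölder balls: by Whitney's extension theorem, their values at $n$ points form, up to constant factors, a linear image of a polytope with $O(n^2)$ faces. In part 2 with $G=2^n$, each set has at most $N$ facets and $n\asymp\log N$. Some power of $\log N$ is therefore needed even under the condition of part 1.

Two variants follow from the same proofs. First, if $\mathcal E_g\subset\mathcal M_g$, the lower bound also holds with $D_i=Z_i$, that is, for an unconfounded treatment; see Lemma S3. Second, suppose potential treatments and outcomes are arbitrarily dependent within independent clusters, as in Zhao, Ding and Li (2026), while the IVs are independent of them and of one another. Theorem 1 then holds with $\bar nJ(W)$ in place of $J(W)$. The conclusion $\mathcal R\asymp\rho$ for bounded clusters thus extends to this larger model.

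### 3.3 The canonical 2SLS and 2SFE

**Proposition 2.** Suppose $N>G$ and $\mathcal E_g=\mathcal M_g=\{t1_{n_g}:|t|\le1\}$. Then $\rho=(N-G)^{-1/2}$, and (2) is solved by
$$W_g=\frac{I-1_{n_g}1_{n_g}^\top/n_g}{N-G}.$$

The resulting estimator is 2SFE. Its weights agree with those in Theorem 2 of Zhao, Ding and Li (2026) for independent IVs. When all units have the same means, treating the sample as one cluster gives the canonical 2SLS.

## 4 Theory under cluster-specific covariate effects

### 4.1 Kernel models and cluster-specific slopes

Let $K_g$ be a positive semidefinite $n_g\times n_g$ matrix with diagonal entries at most one and eigenvalues $\lambda_{gj}$. Consider
$$\mathcal E_g=\mathcal M_g=\{K_g^{1/2}\gamma:\|\gamma\|\le1\}.\tag{3}$$
If $K_g$ is the Gram matrix of a kernel, each cluster has its own three functions in the unit ball of the reproducing kernel Hilbert space. Proposition 1 gives $T\le1$.

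**Theorem 3.** Under (3), let
$$\rho_0=\min\Big\{\|w\|+\sum_g\max_j\lambda_{gj}w_{gj}\;:\;w_{gj}\ge0,\ \sum_{g,j}w_{gj}=1\Big\}.$$

1. We have $\rho_0\le\rho\le2\rho_0$. Hence $c\rho_0/\min\{\bar n,\log(2N)\}\le\mathcal R\le28\rho_0/\eta$.
2. There are penalties $\mu_g\ge0$ such that the matrix with blocks $\mu_g(K_g+\mu_gI)^{-1}$, scaled to have trace one, satisfies $J(W)\le4\rho$. When $\mu_g=0$, the block is the projection on the null space of $K_g$.
3. If $\bar n$ is bounded, then $\mathcal R\asymp\min_{1\le k\le N}\{k^{-1/2}+\lambda_{(k)}\}$, where $\lambda_{(1)}\le\dots\le\lambda_{(N)}$ are the pooled eigenvalues.

The IV in part 2 is the residual from a kernel ridge regression of $\tilde Z$ within each cluster. It is a clustered form of partialling out by smoothing (Speckman, 1988).

Explicit rates require a description of the covariates. The risk $\mathcal R$ remains conditional on them, and so becomes a random variable.

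**Assumption 4.** The covariates are independent across units. In cluster $g$ they have a density $f_g$ on $[0,1]^p$ with $1/\bar f\le f_g\le\bar f$, for a constant $\bar f$. Every cluster has at least two units.

**Corollary 1.** Under Assumption 4, let $n_g=n$ be fixed, and take (3) with $(K_g)_{ij}=(1+X_i^\top X_j)/(p+1)$. This is the linear model with bounded cluster-specific intercepts and slopes. As $G\to\infty$,
$$\mathcal R\asymp_{\mathbb P}\begin{cases}G^{-1/2},&n\ge p+2,\\ G^{-2/(p+6-n)},&2\le n\le p+1.\end{cases}$$

In the second case, 2SLS with a full set of cluster-by-covariate controls is undefined, yet consistent estimation is possible. The information comes from clusters whose covariates are nearly affinely dependent. The boundary $n=p+2$ is familiar from random coefficient panel models (Chamberlain, 1992), and Graham and Powell (2012) study their irregular case $n=p+1$.

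### 4.2 Hölder models

Let $\mathcal H^s$ be the set of functions on $\mathbb R^p$ whose derivatives up to order $\lceil s\rceil-1$ are bounded by one, and whose derivatives of that order are Hölder continuous with exponent $s-\lceil s\rceil+1$ and constant one. Fix $\alpha,\beta>0$. Let $\mathcal E_g$ and $\mathcal M_g$ be the values of $\mathcal H^\alpha$ and $\mathcal H^\beta$ at the covariates of cluster $g$. Put
$$a=\min(\alpha,1)+\min(\beta,1),\qquad b=\alpha+\beta .$$
Let $r$ be the unique positive solution of
$$r^2\sum_gn_g\min\big\{1,(r^pn_g^{\,b})^{1/a}\big\}=1.\tag{4}$$
It satisfies $N^{-1/2}\le r\le N^{-a/(2a+p)}$.

**Theorem 4.** Under Assumption 4 with $p\ge2$, along any sequence of cluster sizes with $N\to\infty$,
$$\mathcal R\asymp_{\mathbb P}\rho\asymp_{\mathbb P}r .$$
In particular:

1. If $n_g=n$ for all $g$, then $r=\max\{N^{-1/2},(N^an^b)^{-1/(2a+p)}\}$.
2. If $\bar n$ is bounded and $\alpha,\beta\ge1$, then $r\asymp G^{-2/(p+4)}$.
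3. We have $r\asymp N^{-1/2}$ if and only if, for some $c>0$ and all large $N$, clusters of size at least $cN^{p/(2b)}$ contain at least $cN$ units.

No factor $\Gamma$ is lost here. With bounded clusters, the optimal rate is attained by 2SFE on close within-cluster pairs, with one fixed effect per pair.

The upper bound uses the two-scale contrasts that Dobriban et al. (2026) and Aronow and Lopatto (2026) introduced for estimating a residual variance. For $G=1$ and $\alpha=\beta>1$, the exponent $2(\alpha+1)/(p+4)$ in part 1 is theirs. The interpolating polynomials in our lower bound, including a three-point factor that removes logarithms, have close counterparts in Aronow and Lopatto (2026). Their lower bound concerns risk averaged over the covariates, and ours does not imply it.

## 5 Discussion

Choosing a 2SLS specification amounts to choosing a linear transformation of the IV. Program (2) makes that choice for any symmetric convex model of heterogeneity, and Theorem 2 limits what any other method can add. Table 1 collects the explicit cases.

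**Table 1.** Minimax rates and optimal IVs with $G$ clusters of fixed size $n\ge2$.

| Clusters differ in | Rate | Optimal IV |
|---|---|---|
| Nothing | $G^{-1/2}$ | Deviation from the overall mean |
| Intercepts | $G^{-1/2}$ | Deviation from the cluster mean |
| Intercepts and slopes, $n\ge p+2$ | $G^{-1/2}$ | Within-cluster least squares residual |
| Intercepts and slopes, $n\le p+1$ | $G^{-2/(p+6-n)}$ | Within-cluster ridge residual |
| Hölder functions, $\alpha,\beta\ge1$, $p\ge2$ | $G^{-2/(p+4)}$ | Difference within a close pair |

Our results concern orders of magnitude, so they do not replace the variance comparison of Zhao, Ding and Li (2026). They take the sets in Assumption 3 as known. They also rely on convexity: a logistic IV propensity score with fixed effects is not a convex model, and it can be handled by conditioning on sufficient statistics (Arkhangelsky and Imbens, 2024). Finally, the worst-case ratio $\rho/\mathcal R$ lies between the orders $(\Gamma/\log\Gamma)^{1/2}$ and $\Gamma$, and we have not determined its exact order.

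# Supplementary Material

Section S1 contains the lemmas. Sections S2 and S3 prove the results in Sections 3 and 4.

## S1 Lemmas

### S1.1 Standard facts

We use three standard results. See Price (1958) for the first and Boucheron, Lugosi and Massart (2013) for the others.

**(F1) Gaussian interpolation.** Let $(u,v)$ be centered Gaussian, with fixed marginal covariances and $\mathbb E(uv^\top)=sA$ for $s\in[0,1]$. If $\Phi$ is smooth with polynomially bounded derivatives, then
$$\frac{d}{ds}\mathbb E\Phi(u,v)=\sum_{i,j}A_{ij}\,\mathbb E\,\partial_{u_i}\partial_{v_j}\Phi(u,v).$$

**(F2) Gaussian concentration.** A 1-Lipschitz function $\Phi$ of a standard normal vector satisfies $\mathbb E e^{x(\Phi-\mathbb E\Phi)}\le e^{x^2/2}$. Hence $\mathbb P(\Phi>\mathbb E\Phi+x)\le e^{-x^2/2}$ for $x>0$.

**(F3) Efron–Stein inequality.** If $M$ is a function of independent variables and $M^{(i)}$ does not depend on the $i$th variable, then $\operatorname{var}(M)\le\sum_i\mathbb E(M-M^{(i)})^2$.

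### S1.2 Bilinear forms and ratios

**Lemma S1.** Let $(a_i,b_i,c_i)$ be independent across $i$ with mean zero. Suppose $\mathbb Ea_i^2\le1$, $\mathbb Eb_i^2\le1$ and $\mathbb Ec_i^2\le4$. Then, for every matrix $R$,
$$\mathbb E\Big(\sum_{i\ne j}R_{ij}a_ib_j+\sum_iR_{ii}c_i\Big)^2\le4\|R\|_F^2 .$$

*Proof.* Terms with different index sets $\{i,j\}$ or $\{i\}$ are uncorrelated. The set $\{i,j\}$ contributes at most $2(R_{ij}^2+R_{ji}^2)$, and the set $\{i\}$ at most $4R_{ii}^2$. ∎

**Lemma S2.** Let $\Delta\ge\eta$ and $|\tau|\le2$. Suppose $Q_D$ and $Q_Y$ estimate $\Delta$ and $\Delta\tau$ with root mean squared errors at most $\delta$. Then the truncated ratio $\hat\tau$ of Definition 1 estimates $\tau$ with root mean squared error at most $7\delta/\eta$.

*Proof.* We have $|\hat\tau-\tau|\,|Q_D|\le|Q_Y-\tau Q_D|$ and $|\hat\tau-\tau|\le4$. Therefore
$$\Delta|\hat\tau-\tau|\le|Q_Y-\tau Q_D|+4|Q_D-\Delta|\le|Q_Y-\Delta\tau|+6|Q_D-\Delta| .\qquad∎$$

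### S1.3 A submodel for the lower bounds

Let $(z,d,y)\in\{-1,1\}^3$ denote the value of $(\tilde Z_i,2\tilde D_i,Y_i)$. Densities, and the norm $\|\cdot\|_1$ of a function of the data, refer to the uniform distribution. For real $u,v,t$, define
$$q_u=(1+uz)\{1+(z-u)d/2\},\qquad \ell_{u,v,t}=q_u(1+vy)+ty\,\partial_uq_u .$$
For vectors $u,v,t\in\mathbb R^N$, let $L(u,v,t)=\prod_i\ell_{u_i,v_i,t_i}$. Each factor is a polynomial of degree at most three in $(u_i,v_i)$. Both $\partial_t\ell$ and $\partial_u\partial_v\ell$ equal $y\,\partial_uq_u$, so
$$\partial_{t_i}L=\partial_{u_i}\partial_{v_i}L .\tag{S1}$$

**Lemma S3.** There are absolute constants $t_0,c,C>0$ such that the following hold whenever $|u_i|\le1/4$, $|v_i|\le1/4$ and $0\le t_i\le t_0$ for all $i$.

1. Each factor of $L$ is at least $c$. The function $L$ is the density of the data under a distribution that satisfies Assumptions 1–2, with
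$$\mathbb E\tilde Z=u,\qquad\mathbb E\tilde D=0,\qquad\mathbb EY=v,\qquad\tau_i=4t_i/(1-u_i^2).$$
2. For every matrix $R$ and vector $x$,
$$\Big\|\sum_{i,j}R_{ij}\partial_{u_i}\partial_{v_j}L\Big\|_1\le C\|R\|_F,\qquad \|x^\top\partial_uL\|_1+\|x^\top\partial_vL\|_1+\|x^\top\partial_tL\|_1\le C\|x\| .$$

*Proof.* Consider one unit. We have $q_u(1+vy)\ge27/128$, and $\partial_uq_u$ is bounded. So $\ell\ge c$ if $t_0$ is small. The averages of $q_u$, $zq_u$, $dq_u$ and $zdq_u$ are $1$, $u$, $0$ and $(1-u^2)/2$. It follows that $\ell$ is a density with the stated means, and that
$$\operatorname{cov}(\tilde Z,D)=(1-u^2)/4>1/5,\qquad\operatorname{cov}(\tilde Z,Y)=t .$$

We construct potential outcomes as in Balke and Pearl (1997). For $k\in\{0,1\}$, let
$$\nu_k(y)=\mathbb P(D=k,Y=y\mid Z=k)-\mathbb P(D=k,Y=y\mid Z=1-k).$$
At $t=0$ this equals $(1+vy)/4\ge3/16$, so it is positive if $t_0$ is small. Each $\nu_k$ has total mass $1/2$. Assign probability $\mathbb P(D=1,Y=y\mid Z=0)$ to always-takers with both potential outcomes equal to $y$. Assign probability $\mathbb P(D=0,Y=y\mid Z=1)$ to never-takers with both equal to $y$. Assign the remaining probability $1/2$ to compliers, whose $Y(0)$ and $Y(1)$ are independent with laws $2\nu_0$ and $2\nu_1$. Draw $Z$ independently. This reproduces $\ell$, and (1) gives $\tau_i$.

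For part 2, put $a_i=\partial_u\ell/\ell$, $b_i=\partial_v\ell/\ell$ and $c_i=\partial_t\ell/\ell$, evaluated at unit $i$. Under $L$ these are bounded, have mean zero, and are independent across $i$. By (S1), the first function in part 2 equals
$$L\cdot\Big(\sum_{i\ne j}R_{ij}a_ib_j+\sum_iR_{ii}c_i\Big).$$
Apply the Cauchy–Schwarz inequality and Lemma S1, after rescaling. Each of the other three functions is $L$ times a sum of independent centered terms, and is bounded in the same way. ∎

For perfect compliance, use $q_u=1+uz$ and $D=Z$. Then $\mathbb E\tilde D=u/2$ and $\tau_i=2t_i/(1-u_i^2)$. If $\mathcal E_g\subset\mathcal M_g$, the proofs below go through with only the constants changed.

**Lemma S4.** For all positive integers $k$ and $m$, there is a random vector $\gamma\in\mathbb R^k$ with $\|\gamma\|^2\le C(k+m)$ whose moments of total degree at most $m$ equal those of $\mathcal N(0,I_k)$. The constant $C$ is absolute.

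*Proof.* A standard normal vector is $V^{1/2}\omega$, where $V\sim\chi^2_k$ and $\omega$ is independent and uniform on the sphere. Its moments of odd degree vanish. Those of degree $2j$ depend on $V$ only through $\mathbb EV^j$. Replace the law of $V$ by its $m$-point Gauss quadrature rule, which is a probability distribution on $(0,\infty)$ with the same first $2m-1$ moments. The nodes are the eigenvalues of the tridiagonal Laguerre matrix, whose diagonal entries are $4j+k$ for $0\le j<m$ and whose off-diagonal entries are $2\{j(j+k/2-1)\}^{1/2}$ for $1\le j<m$. They are therefore at most $C(k+m)$. ∎

### S1.4 Interpolation at random points

**Lemma S5.** Let $p\ge2$, let $X_1,\dots,X_n$ be independent with densities at most $\bar f$ on $[0,1]^p$, and put $h=n^{-1/p}$. There are random variables $\Lambda_i\ge1$ with the following properties.

1. $\mathbb P(\Lambda_i>y)\le Cy^{-p}$ for all $y>0$.
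2. Almost surely, for $s\in\{\alpha,\beta\}$, every vector $w$ with $|w_i|\le c_0h^s\Lambda_i^{-\min(s,1)}$ for all $i$ equals $(F(X_i))_i$ for some $F\in\mathcal H^s$.

The constants $C$ and $c_0\in(0,1/4]$ depend only on $p,\alpha,\beta,\bar f$.

*Proof.* Let $k=\lceil\max(\alpha,\beta)\rceil+1$ and fix $i$. Among the vectors $(X_j-X_i)/h$, $j\ne i$, that have norm below one, keep the $k$ shortest, or all of them if there are fewer. Call them $x_1,\dots,x_m$, with norms $d_1<\dots<d_m$. Let $R_i$ be the smaller of one and the $(k+1)$th smallest norm, with $R_i=1$ if there is no such norm. Thus $R_i<1$ implies $m=k$. For $m\ge2$, let $\vartheta$ be the angle between $x_1$ and $x_2$, and set
$$\Lambda_i=\{d_1\max(d_2,\sin\vartheta)\,d_3\cdots d_m\}^{-1}.$$
Set $\Lambda_i=1/d_1$ if $m=1$, and $\Lambda_i=d_1=1$ if $m=0$.

*The tail bound.* For each $m\ge1$, the subprobability density of $(x_1,\dots,x_m)$ is at most $(n\bar fh^p)^m=\bar f^m$. The cases $m\le1$ are immediate. For $m\ge2$, use polar coordinates. Integrating over $d_1$ on the event $\Lambda_i>y$ gives at most
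$$Cy^{-p}\{\max(d_2,\sin\vartheta)\,d_3\cdots d_m\}^{-p}.$$
Next,
$$\int_0^\pi\frac{\sin^{p-2}\vartheta}{\max(d_2,\sin\vartheta)^{p}}\,d\vartheta\le\frac C{d_2}.$$
Including the polar factor, the integrand in $d_2$ is now at most $Cd_2^{p-2}$. Its integral over $(0,d_3)$ is at most $Cd_3^{p-1}$, because $p\ge2$. The integrand in $d_3$ is then at most $Cd_3^{p-2}$, and the same step repeats up to $d_m<1$. This proves part 1.

*One interpolating function.* The affine function $x\mapsto1-x_j^\top x/d_j^2$ equals one at the origin, vanishes at $x_j$, and has slope $1/d_j$. If $m\ge2$ and $\sin\vartheta>d_2$, replace the first two of these functions by a single affine function that equals one at the origin and vanishes at both $x_1$ and $x_2$. Its slope can be taken to be
$$\frac{\|x_1-x_2\|}{d_1d_2\sin\vartheta}\le\frac2{d_1\sin\vartheta}.$$
Let $P$ be the product of the resulting factors. It has degree at least $m-1$. Each slope is at least $1/R_i$, and the product of the slopes is at most $2\Lambda_i$.

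Fix a smooth $\psi$ with $\psi(0)=1$ and support in the open unit ball. For $s>1$, define $F_i(X_i+hx)=\psi(x/R_i)P(x)$. Its Hölder norm of order $s$ is at most
$$C(hR_i)^{-s}R_i^{\deg P}\Lambda_i\le Ch^{-s}\Lambda_i,$$
since either $R_i=1$ or $\deg P\ge k-1\ge s$. For $s\le1$, define $F_i(X_i+hx)=\psi(x/d_1)$. Its norm is at most $C(hd_1)^{-s}\le Ch^{-s}\Lambda_i^s$. In both cases $F_i(X_j)=1_{\{j=i\}}$, and $F_i$ is supported in the open ball of radius $hR_i$ about $X_i$. That ball contains at most $k$ other points.

*Summing the functions.* We use the cone argument of Stone (1977). Fix $x$, and cover $\mathbb R^p$ by a bounded number of cones with apex $x$ and angular diameter at most $\pi/3$. In one cone, consider the points $X_i$ whose balls contain $x$, and take the one farthest from $x$. All the others lie within distance $\|X_i-x\|<hR_i$ of it, so there are at most $k$ others. Hence every $x$ lies in at most $C$ balls. The Hölder norm of $\sum_iw_iF_i$ is therefore at most $C\max_i|w_i|h^{-s}\Lambda_i^{\min(s,1)}$. This proves part 2. ∎

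## S2 Proofs of the results in Section 3

### S2.1 Proof of Theorem 1

Let $V$ be $Y$ or $\tilde D$. Write $u=\mathbb E\tilde Z$, $v=\mathbb EV$, $\zeta=\tilde Z-u$ and $\epsilon=V-v$. Then
$$\tilde Z^\top WV-\sum_iW_{ii}\operatorname{cov}(\tilde Z_i,V_i)=u^\top Wv+\zeta^\top Wv+u^\top W\epsilon+\{\zeta^\top W\epsilon-\mathbb E(\zeta^\top W\epsilon)\}.$$
The first term is at most $\sum_gB_g(W)$ in absolute value. The other three have mean zero. By Lemma S1, their total contribution from cluster $g$ has standard deviation at most
$$\|W_gv_{[g]}\|+\|W_g^\top u_{[g]}\|+2\|W_g\|_F\le2S_g(W).$$
Let $\Delta=\sum_iW_{ii}\sigma_i\ge\eta$. By (1), $Q_D$ and $Q_Y$ estimate $\Delta$ and $\Delta\tau_W$ with root mean squared errors at most $2J(W)$. Lemma S2 gives the first claim.

The variable $Q_Y-\tau_WQ_D$ has second moment at most $36J(W)^2$. Coverage follows from Markov's inequality, since $36/27^2<0.05$. The length $\lambda$ of the interval satisfies $\lambda\le4$ and $\lambda|Q_D|\le54J(W)$. Hence $\lambda\Delta\le54J(W)+4|Q_D-\Delta|$, and taking expectations finishes the proof. ∎

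Under the dependence described at the end of Section 3.2, $\tilde Z_i$ is still independent of $V_j$ for $i\ne j$. The mean calculation is therefore unchanged. The bound $|\tilde Z_{[g]}^\top W_gV_{[g]}|\le n_g\|W_g\|_F$ then replaces Lemma S1.

### S2.2 Proof of Theorem 2

The upper bound follows from Theorem 1. We prove the lower bound in five steps.

**Step 1: the dual of (2).** Define
$$\mathcal C_g=\operatorname{conv}\{xy^\top:x\in\mathcal E_g,\ y\in\mathcal M_g\},$$
$$\mathcal S_g=\{R:\|R\|_F\le1\}+\operatorname{conv}\{xy^\top:\|x\|\le1,\ y\in\mathcal M_g\}+\operatorname{conv}\{xy^\top:x\in\mathcal E_g,\ \|y\|\le1\}.$$
Their support functions are $B_g$ and $S_g$. Let $\mathcal B$ be the set of block diagonal matrices whose blocks lie in $\mathcal C_g+\omega_g\mathcal S_g$, for some $\omega_g\ge0$ with $\sum_g\omega_g^2\le1$. This set is compact and convex, and its support function is $J$.

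We claim that $\mathcal B$ contains a matrix $\operatorname{diag}(\kappa)$ with $\kappa_i\ge\rho$ for all $i$. Otherwise, strict separation gives a block diagonal $W$ with
$$J(W)<\inf\Big\{\sum_iW_{ii}\kappa_i:\kappa_i\ge\rho\text{ for all }i\Big\}.$$
This forces $W_{ii}\ge0$ and $J(W)<\rho\operatorname{tr}W$, which contradicts (2).

Entries of matrices in $\mathcal B$ are at most four, so $\rho\le\kappa_i\le4$. For each $g$ we can write
$$\operatorname{diag}(\kappa_{[g]})=R_g+\sum_{k\in I_{g0}\cup I_{g1}\cup I_{g2}}\lambda_kx_ky_k^\top,\qquad\|R_g\|_F\le\omega_g .\tag{S2}$$
The index sets are finite and disjoint. The weights $\lambda_k\ge0$ sum to one over each of them, and:

- for $k\in I_{g0}$, $x_k\in\mathcal E_g$ and $y_k\in\mathcal M_g$;
- for $k\in I_{g1}$, $\|x_k\|\le\omega_g$ and $y_k\in\mathcal M_g$;
- for $k\in I_{g2}$, $x_k\in\mathcal E_g$ and $\|y_k\|\le\omega_g$.

Let $R=\operatorname{diag}(R_1,\dots,R_G)$, so that $\|R\|_F\le1$.

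**Step 2: a path of mixtures.** Let $\theta^2=c_1/\Gamma$, where $c_1$ is a small absolute constant. Since $\Gamma\ge\log2$, we may assume $4\theta^2\le t_0$. For $s\in[0,1]$, let $(\xi_k,\xi_k')$ be independent bivariate normal pairs with standard marginals. Their correlation is $s$ if $k$ belongs to some $I_{g0}$, and zero otherwise. Define
$$u_{[g]}=\theta\sum_{k\in I_{g0}\cup I_{g2}}\lambda_k^{1/2}\xi_kx_k,\qquad v_{[g]}=\theta\sum_{k\in I_{g0}\cup I_{g1}}\lambda_k^{1/2}\xi_k'y_k,$$
$$\bar u_{[g]}=\theta\sum_{k\in I_{g1}}\lambda_k^{1/2}\xi_k'x_k,\qquad \bar v_{[g]}=\theta\sum_{k\in I_{g2}}\lambda_k^{1/2}\xi_ky_k .$$
Then $\mathbb E\|\bar u\|^2\le\theta^2$ and $\mathbb E\|\bar v\|^2\le\theta^2$. The marginal laws of $u$ and $v$ do not depend on $s$. The matrix $\mathbb E(uv^\top)$ is block diagonal with blocks $s\theta^2\sum_{k\in I_{g0}}\lambda_kx_ky_k^\top$.

Let $\phi:\mathbb R\to\mathbb R$ be a smooth function with bounded derivatives and $0\le\phi'\le1$, to be chosen below. Apply it coordinatewise, and put
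$$L^\phi(u,v,t)=L(\phi(u),\phi(v),t),\qquad F_s=\mathbb E\,L^\phi\big(u,v,(1-s)\theta^2\kappa\big).$$
The expectation is over the normal variables, so $F_s$ is a function of the data. View each $x_k$ and $y_k$ as a vector in $\mathbb R^N$ supported on its cluster, and write $I_j=\bigcup_gI_{gj}$. By (F1),
$$\frac{dF_s}{ds}=\theta^2\,\mathbb E\Big\{\sum_{k\in I_0}\lambda_k(x_k^\top\partial_u)(y_k^\top\partial_v)L^\phi-\sum_i\kappa_i\partial_{t_i}L^\phi\Big\}.$$
Use (S2) to substitute for the sum over $I_0$. For the diagonal term, (S1) gives
$$\partial_{u_i}\partial_{v_i}L^\phi=\phi'(u_i)\phi'(v_i)\,\partial_{t_i}L^\phi .$$
For $k\in I_1$, differentiation in $\xi_k'$ acts as $\theta\lambda_k^{1/2}y_k^\top\partial_v$. Gaussian integration by parts therefore gives
$$\theta^2\,\mathbb E\sum_{k\in I_1}\lambda_k(x_k^\top\partial_u)(y_k^\top\partial_v)L^\phi=\mathbb E(\bar u^\top\partial_uL^\phi).$$
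In the same way, the sum over $I_2$ gives $\mathbb E(\bar v^\top\partial_vL^\phi)$. Thus
$$-\frac{dF_s}{ds}=\mathbb E\Big\{\theta^2\sum_{i,j}R_{ij}\partial_{u_i}\partial_{v_j}L^\phi+\bar u^\top\partial_uL^\phi+\bar v^\top\partial_vL^\phi\Big\}+\theta^2\,\mathbb E\sum_i\kappa_i\{1-\phi'(u_i)\phi'(v_i)\}\partial_{t_i}L^\phi .\tag{S3}$$

Gaussian vectors can leave the sets $\mathcal E_g$ and $\mathcal M_g$. Steps 3 and 4 correct this in two different ways, one for each term in $\Gamma$.

**Step 3: the case $\Gamma=\bar n$.** Take $\phi$ to be the identity. The last term of (S3) vanishes. The integrands in $F_s$ and in (S3) are polynomials of degree at most $3n_g$ in the vector $(u_{[g]},v_{[g]},\bar u_{[g]},\bar v_{[g]})$, for each $g$. These vectors are independent across clusters.

Fix $s$. Represent the vector of cluster $g$ as a linear function of $\gamma_g\sim\mathcal N(0,I_{4n_g})$. Replace the $\gamma_g$ by independent vectors from Lemma S4 with $m=3n_g$, so that $\|\gamma_g\|^2\le C\bar n$. This changes neither $F_s$, nor the right side of (S3), nor any second moment.

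For every $w\in\mathbb R^{n_g}$, the Cauchy–Schwarz inequality now gives
$$|w^\top u_{[g]}|\le\{w^\top\operatorname{cov}(u_{[g]})w\}^{1/2}\|\gamma_g\|\le\sqrt2\,\theta\,\|\gamma_g\|\max_{x\in\mathcal E_g}|w^\top x| .$$
If $c_1$ is small, then $\sqrt2\,\theta\|\gamma_g\|\le1/4$. Since $\mathcal E_g$ is closed, convex and symmetric, it follows that $u_{[g]}\in\mathcal E_g/4$. Likewise $v_{[g]}\in\mathcal M_g/4$. By Lemma S3, every $F_s$ is a mixture of densities from $\mathcal P$, and
$$\|dF_s/ds\|_1\le C\big(\theta^2\|R\|_F+\mathbb E\|\bar u\|+\mathbb E\|\bar v\|\big)\le C\theta .$$
For small $c_1$, integration over $s$ shows that $F_0$ and $F_1$ are within $1/8$ in total variation.

**Step 4: the case $\Gamma=T^2+\log(2N)$.** Keep the normal variables. Choose $\phi$ with $|\phi|\le1/4$ and $\phi(x)=x$ for $|x|\le1/8$. The norm $\|u_{[g]}\|_{\mathcal E_g}$ is a $\sqrt2\,\theta$-Lipschitz function of the $\xi_k$, and its mean is at most $\sqrt2\,\theta T$. By (F2),
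$$\|u_{[g]}\|_{\mathcal E_g}\le\sqrt2\,\theta\big[T+\{2\log(100N)\}^{1/2}\big]\le1/8$$
except with probability at most $1/(100N)$, if $c_1$ is small. The same holds for $\|v_{[g]}\|_{\mathcal M_g}$.

Part 2 of Lemma S3 applies to $L^\phi$ at every $(u,v)$, because $|\phi|\le1/4$ and $|\phi'|\le1$. The first expectation in (S3) therefore has norm at most $C\theta$. In the second, the $i$th summand is nonzero with probability at most $1/(50N)$, so the whole term has norm at most $C\theta^2$. Again $F_0$ and $F_1$ are within $1/8$ in total variation.

At $s=0$ and at $s=1$, condition the prior on the event that $u_{[g]}\in\mathcal E_g/8$ and $v_{[g]}\in\mathcal M_g/8$ for all $g$. On this event $\phi$ acts as the identity, and the distribution belongs to $\mathcal P$. The event has probability at least $49/50$, so each mixture moves by at most $1/50$ in total variation.

**Step 5: conclusion.** In both cases we have two priors on $\mathcal P$ whose mixtures are within $1/4$ in total variation. At $s=1$, all $\tau_i$ are zero. At $s=0$, all $\tau_i$ are at least $\varepsilon=4\theta^2\rho=4c_1\rho/\Gamma$.

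For any estimator, the probability of $\hat\tau\ge\varepsilon/2$ under the first mixture and that of $\hat\tau<\varepsilon/2$ under the second sum to at least $3/4$. Hence $\mathcal R\ge(3/8)^{1/2}\varepsilon/2$. Under the first mixture, an interval with the stated coverage contains both zero and a point of $[\varepsilon,\infty)$ with probability at least $1-0.05-0.05-0.25=0.65$. Its worst-case expected length is thus at least $0.65\varepsilon$. ∎

### S2.3 Proofs of Propositions 1 and 2

*Proof of Proposition 1.* For part 1, choose preimages $w_k$ of the $x_k$ with $\max_l\|A_lw_k\|\le\|x_k\|_{\mathcal K}$. Let $s^2=\sum_k\|x_k\|_{\mathcal K}^2$. Then
$$\Big\|\sum_k\xi_kx_k\Big\|_{\mathcal K}\le\max_l\Big\|\sum_k\xi_kA_lw_k\Big\| .$$
Each of the $m$ norms on the right has mean at most $s$ and is $s$-Lipschitz in $\xi$. By (F2), the expected maximum is at most $s+s(2\log m)^{1/2}$.

For part 2, let $H$ be the Hadamard matrix, with columns $h_k$. Then $B_g(W)\ge n^{-1}\sum_kh_k^\top W_gh_k=\operatorname{tr}W_g$, so $\rho\ge1$.

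To bound $\mathcal R$, use one cluster only. Let $V$ be $Y$ or $\tilde D$, and write $\mathbb E\tilde Z=Hx$ and $\mathbb EV=Hy$, with $x,y$ in the unit $\ell_1$ ball. Let $\hat x$ and $\hat y$ be points of that ball closest in the maximum norm to $H^\top\tilde Z/n$ and $H^\top V/n$. Then $\|\hat x-x\|_\infty\le2\|H^\top\tilde Z/n-x\|_\infty$, and similarly for $\hat y$. By Hoeffding's inequality, both errors have second moments at most $C\log n/n$. Moreover,
$$|\hat x^\top\hat y-x^\top y|\le\|\hat x-x\|_\infty+\|\hat y-y\|_\infty .$$
The statistic $\tilde Z^\top V/n$ has variance at most $1/n$ and mean $n^{-1}\sum_i\operatorname{cov}(\tilde Z_i,V_i)+x^\top y$. So $\tilde Z^\top V/n-\hat x^\top\hat y$ estimates the average covariance with root mean squared error at most $C(\log n/n)^{1/2}$. Equation (1) and Lemma S2 complete the proof. ∎

*Proof of Proposition 2.* The stated $W$ is symmetric and annihilates cluster constants, so $J(W)=\|W\|_F=(N-G)^{-1/2}$. Let $P$ be the projection that removes cluster means. Every feasible $W$ satisfies
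$$1=\operatorname{tr}(PW)+\sum_g\frac{1_{n_g}^\top W_g1_{n_g}}{n_g}\le(N-G)^{1/2}\|W\|_F+\sum_gB_g(W)\le(N-G)^{1/2}J(W).\qquad∎$$

## S3 Proofs of the results in Section 4

### S3.1 Proof of Theorem 3

*Part 1.* Given a feasible $W$, let $w_{gj}$ be the absolute values of the diagonal entries of $W_g$ in an eigenbasis of $K_g$. Then $\sum w_{gj}\ge1$, $\|w\|\le\|W\|_F$, and $\max_j\lambda_{gj}w_{gj}\le B_g(W)$. Hence $\rho_0\le\rho$.

Conversely, given a probability vector $w$, let $W_g$ have the eigenvectors of $K_g$ and the eigenvalues $w_{gj}$. The matrix $W$ is positive semidefinite with trace one, so it is feasible. Put $\beta_g=\max_j\lambda_{gj}w_{gj}$, which equals $B_g(W)$. Each maximum in $S_g(W)$ equals $\max_j\lambda_{gj}^{1/2}w_{gj}\le(\beta_g\|w\|)^{1/2}$. Therefore
$$J(W)\le\|w\|+2\Big(\|w\|\sum_g\beta_g\Big)^{1/2}+\sum_g\beta_g\le2\Big(\|w\|+\sum_g\beta_g\Big).\tag{S4}$$
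This gives $\rho\le2\rho_0$. The bounds on $\mathcal R$ follow from Theorem 2.

*Part 2.* Take a minimizer for $\rho_0$ and fix its $\beta_g$. Among probability vectors with $\lambda_{gj}w_{gj}\le\beta_g$, the one of least norm has the form $w_{gj}=\min(\nu,\beta_g/\lambda_{gj})$ for some $\nu>0$. Here the ratio is infinite if $\lambda_{gj}=0$. This vector is also a minimizer.

Let $\mu_g=\beta_g/\nu$. The numbers $\nu\mu_g/(\mu_g+\lambda_{gj})$, read as $\nu$ when $\lambda_{gj}=0$, lie between $w_{gj}/2$ and $w_{gj}$. After normalization, their objective value is at most $2\rho_0$. Now apply (S4).

*Part 3.* Uniform weights on the $k$ smallest eigenvalues give $\rho_0\le k^{-1/2}+\lambda_{(k)}$. Conversely, a minimizer satisfies $\sum\lambda_{gj}w_{gj}\le\bar n\rho_0$. Let $k$ be the number of eigenvalues at most $2\bar n\rho_0$. These carry weight at least $1/2$, so $1/2\le k^{1/2}\|w\|\le k^{1/2}\rho_0$. Hence $k^{-1/2}+\lambda_{(k)}\le2(1+\bar n)\rho_0$. ∎

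### S3.2 Proof of Corollary 1

If $n\ge p+2$, at least $G$ eigenvalues vanish, and part 3 of Theorem 3 gives the result.

Suppose $n\le p+1$, and put $m=p+2-n$. The smallest singular value of a matrix with $n$ rows is within a factor $n^{1/2}$ of the smallest distance from a row to the span of the other rows. For the rows $(1,X_i^\top)$ with $X_i\in[0,1]^p$, that distance is within a factor $1+p^{1/2}$ of the distance from $X_i$ to the affine hull of the other points.

This hull has dimension $n-2$ almost surely. For small $\delta$, the part of the cube within distance $\delta$ of it has volume at most $C\delta^m$. The volume is at least $c\delta^m$ if one of the other points lies in $[1/4,3/4]^p$, which has probability at least $c$. Thus, uniformly in $g$,
$$\mathbb P\Big(\min_j\lambda_{gj}\le t\Big)\asymp t^{m/2}\qquad(t\to0).$$

Take $t=G^{-2/(4+m)}$, so that $Gt^{m/2}=t^{-2}\to\infty$. By independence across clusters and Chebyshev's inequality, the number of eigenvalues at most $t$ lies between $ct^{-2}$ and $Ct^{-2}$ with probability tending to one. On that event, $\min_k\{k^{-1/2}+\lambda_{(k)}\}\asymp t$. Finally, $4+m=p+6-n$. ∎

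### S3.3 Proof of Theorem 4

Since $\mathcal R\le14\rho/\eta$, it suffices to bound $\rho$ from above and $\mathcal R$ from below.

**Upper bound.** Let $q$ be the dimension of the space of polynomials of degree at most $\lceil\max(\alpha,\beta)\rceil-1$. Choose $q$ interior points of the unit cube at which interpolation by such polynomials is unique. Surround them by small disjoint boxes. If the boxes are small enough, then for any choice of one point from each box, the Lagrange polynomials have uniformly bounded coefficients.

Suppose first that $n_g\ge q+2$. Divide the cube into cells of side $h_g=1/\lfloor n_g^{1/p}\rfloor$. Divide each cell into $m_g^p$ equal subcells, where
$$m_g=\big\lceil(rn_g^{b/p})^{-1/a}\big\rceil .$$
Call a cell *usable* if it contains $q+2$ distinct units of cluster $g$, of which two, $i$ and $j$, share a subcell, while the others occupy the $q$ rescaled boxes. Select one such set of units in each usable cell. For a function $F$, let $P_F$ be its interpolating polynomial at the $q$ box points. Define a vector $\chi$, supported on the selected units, by
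$$\sum_l\chi_lF(X_l)=F(X_i)-F(X_j)-\{P_F(X_i)-P_F(X_j)\}.$$
Its entries are $\pm1$ at $i$ and $j$, and $O(1/m_g)$ elsewhere.

Let $F\in\mathcal H^s$ with $s\in\{\alpha,\beta\}$. The contrast annihilates the Taylor polynomial of $F$ at $X_i$. The Taylor remainder is $O\{(h_g/m_g)^s\}$ at $X_j$ and $O(h_g^s)$ throughout the cell. Hence
$$\Big|\sum_l\chi_lF(X_l)\Big|\le Cn_g^{-s/p}m_g^{-\min(s,1)} .\tag{S5}$$
If $n_g<q+2$, use the whole cube as the only cell, require only the pair, and omit $P_F$. The bound (S5) still holds. This simpler rule works for all clusters when $\bar n$ is bounded.

Let $M$ be the total number of usable cells. When $M\ge1$, put $W=\sum\chi\chi^\top/\sum\|\chi\|^2$, summing over usable cells. This matrix is feasible. The vectors $\chi$ have disjoint supports of bounded size, and $2\le\|\chi\|^2\le C$. Thus $\sum_gS_g(W)^2\le C/M$. By (S5),
$$\sum_gB_g(W)\le C\max_gn_g^{-b/p}m_g^{-a}\le Cr .$$
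It follows that $\rho\le C(M^{-1/2}+r)$.

Cluster $g$ has at least $cn_g$ cells, each of probability at least $c/n_g$. A given cell therefore contains the required number of units with probability at least $c$. Given this, its first units occupy the required positions with probability at least $cm_g^{-p}$. By (4),
$$\mathbb EM\ge c\sum_gn_gm_g^{-p}\ge cr^{-2}\to\infty .$$
Deleting a unit, with the cells held fixed, lowers $M$ by at most one. It can do so only if the unit was selected. So (F3) gives $\operatorname{var}(M)\le(q+2)\mathbb EM$. By Chebyshev's inequality, $\rho\le Cr$ with probability tending to one.

**Lower bound.** Apply Lemma S5 in each cluster. Call unit $i$ of cluster $g$ *exposed* if $r>n_g^{-b/p}\Lambda_i^{-a}$. This has probability at most $C\min\{1,(r^pn_g^b)^{1/a}\}$. By (4), the expected number of exposed units is at most $Cr^{-2}$. Fix $\varepsilon\in(0,1)$. With probability at least $1-\varepsilon$, their number is at most $C/(\varepsilon r^2)$. Condition on such covariates.

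Let $t=c_2r$, where $0<c_2\le\min(c_0^2,t_0)$. For exposed units, put $x_i=y_i=0$. For the others, put
$$x_i=c_0n_g^{-\alpha/p}\Lambda_i^{-\min(\alpha,1)},\qquad y_i=t/x_i\le c_0n_g^{-\beta/p}\Lambda_i^{-\min(\beta,1)} .$$
Let the $\xi_i$ be independent fair signs. In the submodel of Lemma S3, consider the two priors
$$(u_i,v_i,t_i)=(\xi_ix_i,\ \xi_iy_i,\ 0)\qquad\text{and}\qquad(u_i,v_i,t_i)=(\xi_ix_i,\ 0,\ t).$$
By Lemmas S3 and S5, both are supported on $\mathcal P$. All $\tau_i$ are zero under the first and at least $4t$ under the second. Both mixtures are products over units.

The function $q_u$ is quadratic in $u$. For a unit that is not exposed, $x_iy_i=t$, so both mixture densities equal
$$\tfrac12(q_{x_i}+q_{-x_i})+ty\,\partial_uq_u\big|_{u=0}.$$
For an exposed unit, the densities are $\ell_{0,0,0}$ and $\ell_{0,0,t}$. Their Kullback–Leibler divergence is at most $Ct^2$. The total divergence is thus at most $Cc_2^2/\varepsilon$. Take $c_2$ to be a small multiple of $\varepsilon^{1/2}$. Pinsker's inequality and the testing argument in Step 5 of Section S2.2 then give $\mathcal R\ge c\,\varepsilon^{1/2}r$.

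**The special cases.** Parts 1 and 2 follow by solving (4). For part 3, let $s_N(c)$ be the share of units in clusters with $n_g\ge cN^{p/(2b)}$. Suppose $s_N(c)\ge c$, where necessarily $c\le1$. Since $r\ge N^{-1/2}$, equation (4) gives $1\ge r^2Nc^{1+b/a}$, so $r\asymp N^{-1/2}$. Conversely, if $r\le KN^{-1/2}$ for a constant $K$, then (4) gives, for every $c>0$,
$$1\le K^2\big\{s_N(c)+(K^pc^b)^{1/a}\big\}.$$
For small enough $c$, this implies $s_N(c)\ge1/(2K^2)\ge c$. ∎
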